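# Sharp Limits on Borrowing in Gaussian Process Data Fusion with Log-Concave Trial Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

A large observational study can swamp a small randomised trial. *Causal-ICM* guards against this with a Gaussian process prior under which the causal and observational regressions have correlation $\rho<1$. For Gaussian outcomes, at least a fraction $1-\rho^2$ of the trial-only posterior variance then survives. We determine what becomes of this guarantee for logistic, Poisson, Cox and other smooth log-concave trial likelihoods, for any fixed kernel and any sample sizes.

Our main tool is an analogue of Prékopa's theorem: a bound on the information in new data, relative to a log-concave posterior, is preserved when nuisance parameters are integrated out. Consequently, under the model's predictive distribution, any observational study multiplies the expected posterior Fisher information for a linear estimand, such as a log hazard ratio, by at most $1/(1-\rho^2)$. It supplies at most $-\tfrac12\log(1-\rho^2)$ nats about that estimand. For arbitrary estimands, dependence on the observational data is bounded by the Gaussian copula with correlation $\rho$. These bounds are attained.

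For linear estimands in these regression models we also prove a variance floor for every realised observational data set, however confounded. In logistic regression the floor can be computed from the trial alone, whereas for exponential survival times no positive floor of that kind exists. Finally, log-concavity is necessary if the floor $1-\rho^2$ is to hold on average for all prior means and kernel amplitudes.

## 1 Introduction

Before observational data are combined with a randomised controlled trial (RCT), one would like to know how much of the final evidence they can supply. Bayesian methods limit their influence by tempering the likelihood (Lin et al., 2025) or by placing a prior on the discrepancy between sources (Hobbs et al., 2011). Influence is often summarised by an effective sample size, based on the curvature of a log density (Morita et al., 2008; Neuenschwander et al., 2020). In a nonparametric model, the relevant density is the marginal posterior of a treatment effect after an entire response surface has been integrated out. It is rarely available in closed form.

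Dimitriou et al. (2026a, 2026b) obtain an exact limit for *Causal-ICM*, in which the causal and observational regressions are Gaussian processes with correlation $\rho$. For Gaussian outcomes and a value $\psi$ of the causal surface,

$$
\operatorname{Var}(\psi\mid\text{both studies})\ \ge\ (1-\rho^2)\operatorname{Var}(\psi\mid\text{trial}).\tag{1}
$$

They read $1/(1-\rho^2)$ as a relative effective sample size, and list binary and survival outcomes as an open extension. Their proof uses Gaussian conditioning formulae. Related guarantees by Asiaee and Pal (2026) and Qian et al. (2026) also use Gaussian working models. Outside that setting the posterior variance depends on the outcomes, and we show below that (1) can fail.

The closest general results come from probability theory. Chen et al. (2022) and Klartag and Ordentlich (2025) bound the contraction of divergences under added Gaussian noise. Applied to a trial with a log-concave likelihood, their bounds give (1) on average over observational data sets. An average variance can, however, be held up by rare data sets. It does not limit precision, information, or the uncertainty that is typically reported. The multivariate van Trees inequality (Gill & Levit, 1995) involves the information matrix of the whole parameter, rather than the trial's marginal uncertainty about $\psi$. Borell (1985) gives the sharp bound on dependence between events for correlated Gaussian vectors, and Ledoux (2014) discusses extensions to diffusion semigroups. Borell's theorem applies to the Causal-ICM prior, but the posterior is no longer Gaussian.

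This paper develops finite-sample limits on borrowing for jointly Gaussian priors and smooth log-concave trial likelihoods. We show that:

1. A bound on the information in new data, relative to any log-concave distribution with positive density, passes to every linear marginal with the same constant.
2. Under the predictive distribution, $1/(1-\rho^2)$ is the sharp limit on the relative effective sample size for linear estimands, and (1) holds up to a universal factor at any prescribed probability.
3. Borell's inequality survives log-concave evidence from both studies, which limits borrowing for every estimand and hypothesis.
4. For linear estimands in regression models, a version of (1) holds for every realised data set, with a correction for the change in curvature of the likelihood.
5. Without log-concavity, even the average form of (1) fails for some prior mean and kernel amplitude.

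Section 2 gives the assumptions and Section 3 the results. Section 4 works through examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Notation, Assumptions, and Identification

Let $\mathcal D_{\mathrm e}$ be the trial, $\mathcal D_{\mathrm o}$ the observational study, and $\mathcal D=(\mathcal D_{\mathrm e},\mathcal D_{\mathrm o})$. Covariates $x$ and treatments $a\in\{0,1\}$ are treated as fixed. The regressions $\mu_{\mathrm e}(x,a)$ and $\mu_{\mathrm o}(x,a)$ are on the link scale, for example log odds or log hazard. Under consistency, randomisation and positivity, the trial identifies the conditional law of each potential outcome, so $\mu_{\mathrm e}$ is causal. The regression $\mu_{\mathrm o}$ may be confounded.

- **A1** *Correlated Gaussian prior.* The processes $\mu_{\mathrm e}$ and $\mu_{\mathrm o}$ are jointly Gaussian, with fixed mean and covariance. For some $\rho\in(0,1)$, no finite linear combination of values of $\mu_{\mathrm e}$ has correlation above $\rho$ with such a combination of values of $\mu_{\mathrm o}$.
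- **A2** *Separate likelihoods.* Given both regressions, the studies are independent, and the law of each depends only on its own regression.
- **A3** *Log-concave trial likelihood.* The trial likelihood is $L(F)$, where $F$ is a finite vector of values of $\mu_{\mathrm e}$. The function $L$ is positive, bounded and log-concave, with bounded continuous first and second derivatives.

Throughout we write

$$
\sigma^2=1-\rho^2 .
$$

Apart from prior means, Causal-ICM takes $\mu_{\mathrm e}=u_1$ and $\mu_{\mathrm o}=\rho u_1+\sigma u_2$, with $u_1,u_2$ independent $\mathcal{GP}(0,k)$. It satisfies A1 for every kernel $k$. Assumption A1 also allows arm-specific correlations, and several observational studies stacked in $\mu_{\mathrm o}$.

Assumption A2 does not restrict the size, design or outcome type of the observational study. It includes the limiting case in which $\mu_{\mathrm o}$ is observed exactly.

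Assumption A3 covers logistic, probit and Poisson regression, and Gaussian errors of known variance. It also covers right-censored piecewise exponential models and the Cox partial likelihood, used as a working likelihood. Further parameters with Gaussian priors, such as log baseline hazards, can be appended to $\mu_{\mathrm e}$.

An *estimand* is a measurable real function of $\mu_{\mathrm e}$. It is *linear* if it is a non-constant limit, in prior mean square, of affine combinations of values of $\mu_{\mathrm e}$. Conditional log odds ratios and log hazard ratios are linear, as are their population averages. Risk differences and restricted mean survival times are not.

Probabilities and expectations refer to the joint Bayesian model. Conditioning on $\mathcal D_{\mathrm e}$ therefore fixes the trial and averages over the predictive distribution of $\mathcal D_{\mathrm o}$.

## 3 Methodology

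### 3.1 Preliminaries: Log-Concave Distributions

For a finite convex function $U$, the Bregman divergence is

$$
B_U(\theta',\theta)=U(\theta')-U(\theta)-\lim_{\lambda\downarrow0}\lambda^{-1}\{U(\theta+\lambda(\theta'-\theta))-U(\theta)\}.
$$

If $\psi$ has density $p$, its Fisher information is $J(\psi)=\int (p')^2/p$, and $J(\psi\mid\cdot)$ is the same quantity for a posterior density. It satisfies $J\ge1/\operatorname{Var}$, with equality for Gaussian laws. When the information per patient is taken to be constant, $J$ is proportional to the effective sample size of Neuenschwander et al. (2020).

We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\varphi,\Phi$ for the standard normal density and distribution function. The Gaussian copula is $C_\rho(a,b)=P\{\Phi(Z)\le a,\ \Phi(Z')\le b\}$, where $Z,Z'$ are standard normal with correlation $\rho$.

We use five published results.

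**(P1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász & Vempala, 2007, Lemma 5.5).

**(P2)** Two laws on $\mathbb R^N$ with finite entropies and second moments have a coupling $(Z_0,Z_1)$ such that $h\{(1-\lambda)Z_0+\lambda Z_1\}\ge(1-\lambda)h(Z_0)+\lambda h(Z_1)$ for all $\lambda\in[0,1]$ (McCann, 1997).

**(P3)** Under a density $e^{-U}$ with $U\in C^2$ and $\nabla^2U\succ0$, every square-integrable $g\in C^1$ satisfies $\operatorname{Var}g\le\mathbb E[\nabla g^\top(\nabla^2U)^{-1}\nabla g]$ (Brascamp & Lieb, 1976).

**(P4)** Suppose a density is a log-concave function times the $\mathcal N(m,v^2I)$ density. Then the $r$-neighbourhood $E^r$ of any Borel set satisfies $\Phi^{-1}\{P(E^r)\}\ge\Phi^{-1}\{P(E)\}+r/v$ (Bakry & Ledoux, 1996). Applying this to sublevel sets shows that a $c$-Lipschitz function has the law of $q(Z)$, where $Z$ is standard normal and $q$ is nondecreasing and $cv$-Lipschitz.

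**(P5)** Let $\xi$ have finite second moment and let $Y_r=\sqrt r\,\xi+Z$, with $Z$ an independent standard normal vector. Then $I(\xi;Y_t)=\frac12\int_0^t\mathbb E|\xi-\mathbb E(\xi\mid Y_r)|^2\,dr$ (Guo et al., 2005).

### 3.2 Relative Information and Nuisance Parameters

The first result involves no Gaussian assumption. In our application, $e^{-U}$ will be the trial-only posterior.

**Theorem 3.1** (Marginalisation of relative information). *Let $\theta$ have density $e^{-U}$ on $\mathbb R^N$, with $U$ finite and convex. Let new data $\mathcal D'$ have law $Q_\theta$, where for some $t\ge0$*

$$
\mathrm{KL}(Q_\theta\,\|\,Q_{\theta'})\le t\,B_U(\theta',\theta)\quad\text{for all }\theta,\theta'.\tag{2}
$$

*Let $\psi$ be the image of $\theta$ under an affine map onto $\mathbb R^j$. Write $e^{-\bar U}$ for its density and $P_s$ for the law of $\mathcal D'$ given $\psi=s$.*

*(a) For all $s,s'$,*

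$$
\mathrm{KL}(P_s\,\|\,P_{s'})\le t\,B_{\bar U}(s',s).
$$

*(b) If $j=1$, then*

$$
\mathbb E\big[1/\operatorname{Var}(\psi\mid\mathcal D')\big]\le\mathbb E\,J(\psi\mid\mathcal D')\le(1+t)J(\psi).
$$

*(c) If $j=1$, then for every $\varepsilon>0$,*

$$
P\Big\{\operatorname{sd}(\psi\mid\mathcal D')\le\varepsilon\,\operatorname{sd}(\psi)/\sqrt{1+t}\Big\}\le4\varepsilon .
$$

*Proof.* Deferred to Appendix B.1. ∎

Prékopa's theorem says that log-concavity survives marginalisation. Part (a) says that condition (2) survives with it, with the same $t$ and for any number of nuisance parameters.

The constant $t$ is measured in replicates of the trial. Consider a canonical generalised linear model with a log-concave prior. The Kullback–Leibler divergence of one replicate equals the Bregman divergence of the negative log likelihood, so $t$ independent replicates satisfy (2).

The proof starts from the transport approach to Prékopa's theorem that goes back to McCann (1997). Related ideas are the Bregman transport costs of Cordero-Erausquin (2017) and the variational formula for the Fisher information of a marginal due to Ball et al. (2003). Part (c) uses a weighted van Trees argument, in the spirit of Gill and Levit (1995).

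### 3.3 The Effective Sample Size of an Observational Study

Under A1–A3, every observational study satisfies (2) with $t=\rho^2/(1-\rho^2)$. This yields the first three parts of the next theorem. The fourth also uses the Gaussian form of the prior link.

**Theorem 3.2** (Limits on borrowing for linear estimands). *Assume A1–A3 and let $\psi$ be a linear estimand.*

*(a) Let $\hat s$ be the trial-only posterior mode of $\psi$. For every $s$,*

$$
\mathbb E\left[\log\frac{p(\hat s\mid\mathcal D)}{p(s\mid\mathcal D)}\ \Big|\ \mathcal D_{\mathrm e},\ \psi=\hat s\right]\le\frac1{1-\rho^2}\,\log\frac{p(\hat s\mid\mathcal D_{\mathrm e})}{p(s\mid\mathcal D_{\mathrm e})}.
$$

*(b) The expected posterior precision and Fisher information satisfy*

$$
\mathbb E\left[\frac1{\operatorname{Var}(\psi\mid\mathcal D)}\,\Big|\,\mathcal D_{\mathrm e}\right]\le\mathbb E\big[J(\psi\mid\mathcal D)\mid\mathcal D_{\mathrm e}\big]\le\frac{J(\psi\mid\mathcal D_{\mathrm e})}{1-\rho^2}.
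$$

*(c) For every $\varepsilon>0$,*

$$
P\Big\{\operatorname{sd}(\psi\mid\mathcal D)\le\varepsilon\sqrt{1-\rho^2}\,\operatorname{sd}(\psi\mid\mathcal D_{\mathrm e})\ \Big|\ \mathcal D_{\mathrm e}\Big\}\le4\varepsilon.
$$

*(d) For any $j$ linear estimands, and for the realised trial data,*

$$
I(\psi_1,\dots,\psi_j\,;\,\mathcal D_{\mathrm o}\mid\mathcal D_{\mathrm e})\le-\frac j2\log(1-\rho^2).
$$

*Proof.* Deferred to Appendix B.2. ∎

Parts (a) and (b) give exact content to the effective sample size reading of Dimitriou et al. (2026a). If the trial's most probable value is correct, unlimited observational data favour it, on average, by no more than raising the trial-only posterior to the power $1/(1-\rho^2)$ would. Part (c) shows that the protection applies to typical data sets. No constant depends on the kernel, the covariate dimension or either sample size. Section 4.1 shows that (a), (b) and (d) are sharp.

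Part (d) extends to a Causal-ICM analysis that places a prior on $\rho$. In that model $\rho$ is independent of $(\mu_{\mathrm e},\mathcal D_{\mathrm e})$, and revealing it can only increase the information, so the bound may be averaged over its prior. With a uniform prior, an observational study supplies at most $1-\log2\approx0.31$ nats about any one linear estimand.

### 3.4 Nonlinear Estimands and Changes of Conclusion

Let $\mathcal E$ denote the evidence already in hand. We take $\mathcal E=\mathcal D_{\mathrm e}$, or $\mathcal E=\mathcal D$ if the observational likelihood also satisfies A3 as a function of $\mu_{\mathrm o}$.

Call a random element $\mathcal D'$ *observational* if it is independent of $\mu_{\mathrm e}$ given $(\mathcal E,\mu_{\mathrm o})$. Examples are $\mu_{\mathrm o}$ itself and any observational study not yet seen.

**Theorem 3.3** (Gaussian copula bound). *Assume A1–A3, and let $\mathcal E$ be as above. Let $H$ be any event determined by $\mu_{\mathrm e}$, and $G$ any event determined by an observational $\mathcal D'$. With $a=P(H\mid\mathcal E)$ and $b=P(G\mid\mathcal E)$,*

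$$
C_{-\rho}(a,b)\le P(H\cap G\mid\mathcal E)\le C_\rho(a,b).
$$

*Proof.* Deferred to Appendix B.3. ∎

With no data, this is the inequality of Borell (1985). The theorem says that it remains true after log-concave evidence on both sides, whatever the realised outcomes. Thus $\rho$ has a meaning that does not depend on the kernel, the link or the outcome scale. No causal estimand can be more concordant with an observational quantity than two normal variables with correlation $\rho$.

**Corollary 3.4** (Variance, shift and change of conclusion). *In the setting of Theorem 3.3:*

*(a) Every estimand with finite variance given $\mathcal E$ satisfies*

$$
\mathbb E[\operatorname{Var}(\psi\mid\mathcal E,\mathcal D')\mid\mathcal E]\ge(1-\rho^2)\operatorname{Var}(\psi\mid\mathcal E).
$$

*Equivalently, the mean squared shift in its posterior mean is at most $\rho^2\operatorname{Var}(\psi\mid\mathcal E)$.*

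*(b) Let $b$ be the probability, given $\mathcal E$, that $P(H\mid\mathcal E,\mathcal D')\le\alpha$. Then $C_{-\rho}(a,b)\le\alpha b$.*

*Proof.* Deferred to Appendix B.4. ∎

For $\mathcal E=\mathcal D_{\mathrm e}$, part (a) also follows from Klartag and Ordentlich (2025) together with (P3). It implies that no fusion method can reduce the Bayes mean squared error of the trial-only analysis by more than a fraction $\rho^2$. Part (b) bounds the chance that observational data turn an inconclusive trial into a conclusive one.

### 3.5 Arbitrarily Confounded Data

The preceding limits on the effect of new data use the model's predictive distribution. We now drop this averaging. Suppose that

$$
-\nabla^2\log L(F)=\sum_r w_r(F)\,a_ra_r^\top,\qquad w_r>0,\tag{3}
$$

for finitely many fixed vectors $a_r$. In the generalised linear models of Section 2, the $a_r$ are coordinate vectors. For the Cox partial likelihood they are differences of coordinate vectors, indexed by pairs within each risk set. The weight is then the product of the two patients' probabilities of being the one who fails.

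**Theorem 3.5** (A floor for every data set). *Assume A1–A3 and (3), and put*

$$
\kappa=\max_r\ \mathbb E[w_r\mid\mathcal D]\ \mathbb E[1/w_r\mid\mathcal D_{\mathrm e}].
$$

*For every linear estimand and every realised $\mathcal D$,*

$$
\operatorname{Var}(\psi\mid\mathcal D)\ge\min\{1-\rho^2,\ 1/\kappa\}\operatorname{Var}(\psi\mid\mathcal D_{\mathrm e}).
$$

*In logistic regression, with $\pi_i$ the event probability of trial participant $i$, one may replace $\kappa$ by*

$$
\kappa_{\mathrm e}=\max_i\mathbb E\big[\{4\pi_i(1-\pi_i)\}^{-1}\mid\mathcal D_{\mathrm e}\big].
$$

*Proof.* Deferred to Appendix B.5. ∎

Gaussian outcomes have $\kappa=1$, which recovers (1). For binary outcomes, (1) holds unchanged for every observational data set whenever $1-\rho^2\le1/\kappa_{\mathrm e}$, and this condition can be checked from the trial alone. For example, $\kappa_{\mathrm e}\le2.75$ covers every $\rho\ge0.8$. For log-linear rate models, $\kappa$ is the largest expected ratio of a participant's rate under independent draws from the fused and trial-only posteriors.

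### 3.6 Necessity of Log-Concavity

**Proposition 3.6** (Converse). *Let $L$ be positive, bounded and continuous, but not log-concave. Let $k$ have a nonsingular Gram matrix at the trial inputs. Then there are a prior mean, an amplitude $c>0$ and a linear estimand such that, under Causal-ICM with kernel $ck$,*

$$
\mathbb E[\operatorname{Var}(\psi\mid\mathcal D_{\mathrm e},\mu_{\mathrm o})\mid\mathcal D_{\mathrm e}]<(1-\rho^2)\operatorname{Var}(\psi\mid\mathcal D_{\mathrm e})\quad\text{for every }\rho\in(0,1).
$$

*Proof.* Deferred to Appendix B.6. ∎

Among likelihoods with the regularity in A3, log-concavity is therefore equivalent to the average variance floor holding for all prior means and amplitudes.

## 4 Worked Examples

All examples are analytic and use Causal-ICM. In Sections 4.1–4.3, $\mu_{\mathrm o}$ is observed exactly.

### 4.1 Sharpness

Take Gaussian outcomes. In the standardised coordinates of Appendix A, write $\psi=u^\top\xi$ and let $M$ be the trial's information matrix. Then

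$$
\frac{\operatorname{Var}(\psi\mid\mathcal D)}{\operatorname{Var}(\psi\mid\mathcal D_{\mathrm e})}=\sigma^2\,\frac{u^\top(I+\sigma^2M)^{-1}u}{u^\top(I+M)^{-1}u}.
$$

If $Mu=0$, the ratio is $1-\rho^2$. Equality then holds in Theorem 3.2(a), (b) and (d) for this estimand, and in Theorem 3.3 for half-spaces. The same ratio is approached as the trial noise vanishes, for any linear estimand not determined by the values of $\mu_{\mathrm e}$ at the trial inputs.

Dimitriou et al. (2026a) conjectured that (1) becomes tight as the observational sample grows. At a fixed positive noise level, the formula shows that this requires $Mu=0$.

### 4.2 Conflicting Binary and Survival Data

Let $\mu_{\mathrm e}$ be a constant $\theta\sim\mathcal N(0,1)$, and suppose $\mu_{\mathrm o}=g$. The fused posterior is proportional to $L(\theta)\exp\{\rho g\theta/\sigma^2-\theta^2/(2\sigma^2)\}$.

First take $n$ binary outcomes with event proportion $\pi\in(0,1)$. As $n\to\infty$, Laplace's method gives a trial-only variance asymptotic to $1/\{n\pi(1-\pi)\}$, and $1/\kappa_{\mathrm e}\to4\pi(1-\pi)$. If $\rho g/\sigma^2=n(\tfrac12-\pi)$, the fused posterior is centred at zero with variance asymptotic to $4/n$. The variance ratio tends to $4\pi(1-\pi)$. Hence (1) can fail, and the term $1/\kappa_{\mathrm e}$ in Theorem 3.5 cannot be improved.

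Next take exponential survival times, with $d$ events in total follow-up $T$, so that $L(\theta)=\exp(d\theta-Te^\theta)$. As $g\to\infty$, the posterior of $\theta$ escapes to infinity, and (P3) gives

$$
\operatorname{Var}(\theta\mid\mathcal D)\le\mathbb E[(\sigma^{-2}+Te^\theta)^{-1}\mid\mathcal D]\to0 .
$$

No positive floor holds for all observational data. Thus the averaging in Theorem 3.2 cannot be removed, nor can the dependence of $\kappa$ on $\mathcal D_{\mathrm o}$.

### 4.3 Heavy-Tailed Errors

Keep the same prior, and suppose the trial is a single observation $y$ with Cauchy error of scale $\gamma=y^2\varphi(y)$. Let $y\to\infty$.

The unnormalised posterior masses of $[-1,1]$ and $[y-\gamma,y]$ are both at least a constant times $\varphi(y)$. Splitting at distance $1/y$ from $y$ bounds the total mass by

$$
e\,\varphi(y)+\gamma\{4y^{-2}+y^2\Phi(-y/2)\}=O\{\varphi(y)\}.
$$

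The trial-only variance is therefore at least of order $y^2$. The estimator $\mu_{\mathrm o}/\rho$ has mean squared error $\sigma^2/\rho^2$, so the average variance ratio tends to zero for every fixed $\rho$.

### 4.4 Rescuing an Inconclusive Trial

Suppose the trial gives probability $a=\tfrac12$ to the hypothesis of no benefit, and success requires this to fall to $\alpha=0.025$. The ratio $C_{-\rho}(\tfrac12,b)/b$ increases with $b$. For $b<\tfrac12$ and $z=\Phi^{-1}(1-b)$, Jensen's inequality gives

$$
\frac{C_{-\rho}(\frac12,b)}b=\mathbb E[\Phi(-\rho Z/\sigma)\mid Z>z]\ge\Phi\Big(-\frac{\rho\,\varphi(z)}{\sigma b}\Big).
$$

By Corollary 3.4(b), the predictive probability of success is below $0.001$ at $\rho=0.5$ and below $0.18$ at $\rho=0.8$. These figures apply to any definition of benefit, any trial satisfying A3, and an observational study of any size.

## 5 Discussion

The limit that Causal-ICM places on borrowing comes from log-concavity, and does not require conjugacy. For smooth log-concave trial likelihoods, the prior correlation gives sharp bounds on effective sample size and information for linear estimands, and on dependence for all estimands. An analyst can therefore set $\rho$ from an acceptable effective sample size, or an acceptable chance of changing the trial's conclusion, before seeing the observational outcomes.

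The results have four main limitations.

First, Theorem 3.2 and Corollary 3.4 are predictive statements within the model. Theorem 3.5 holds for any data, but it limits only the variance. None of the results guarantees frequentist coverage under arbitrary confounding.

Second, kernel hyperparameters and any noise variance are fixed. Integrating over them can violate A1 or A3.

Third, if the correlation varies with the covariates, the constant in A1 need not be $\sup_x\rho(x)$. The squared exponential kernel has analytic paths. If $\rho(x)$ equals two different constants on two open sets, then $\mu_{\mathrm o}$ determines two linearly independent combinations of $u_1$ and $u_2$ everywhere. It therefore determines $\mu_{\mathrm e}$, and no floor remains.

Fourth, the high-probability floor is proved only for linear estimands, and we do not claim that the bound $4\varepsilon$ is optimal. A corresponding result for marginal risk differences remains open.

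## References

Asiaee, A., & Pal, S. (2026). B-CALM: Bias-limited Bayesian borrowing for RCT-anchored treatment effects under covariate mismatch. arXiv:2607.04036.

Bakry, D., & Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 259–281.

Ball, K., Barthe, F., & Naor, A. (2003). Entropy jumps in the presence of a spectral gap. *Duke Mathematical Journal*, 119, 41–63.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70, 1–13.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 366–389.

Chen, Y., Chewi, S., Salim, A., & Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *Conference on Learning Theory*, PMLR 178.

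Cordero-Erausquin, D. (2017). Transport inequalities for log-concave measures, quantitative forms, and applications. *Canadian Journal of Mathematics*, 69, 481–501.

Dimitriou, E., Fong, E., Tarp, J. M., Diaz-Ordaz, K., & Lehmann, B. (2026a). Causal-ICM: A data fusion framework for heterogeneous treatment effect estimation with multi-task Gaussian processes. *Conference on Causal Learning and Reasoning*, PMLR 323, 248–276.

Dimitriou, E., Fong, E., Tarp, J. M., Diaz-Ordaz, K., & Lehmann, B. (2026b). Bayesian nonparametric sensitivity analysis for unmeasured confounding in data fusion. arXiv:2611.37514.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. *Zeitschrift für Angewandte Mathematik und Mechanik*, 21, 364–379.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

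Guo, D., Shamai, S., & Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 1261–1282.

Hobbs, B. P., Carlin, B. P., Mandrekar, S. J., & Sargent, D. J. (2011). Hierarchical commensurate and power prior models for adaptive incorporation of historical information in clinical trials. *Biometrics*, 67, 1047–1056.

Klartag, B., & Ordentlich, O. (2025). The strong data processing inequality under the heat flow. *IEEE Transactions on Information Theory*, 71.

Ledoux, M. (2014). Remarks on Gaussian noise stability, Brascamp–Lieb and Slepian inequalities. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116, 309–333.

Lin, X., Tarp, J. M., & Evans, R. J. (2025). Combining experimental and observational data through a power likelihood. *Biometrics*, 81, ujaf008.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 307–358.

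McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics*, 128, 153–179.

Morita, S., Thall, P. F., & Müller, P. (2008). Determining the effective sample size of a parametric prior. *Biometrics*, 64, 595–602.

Neuenschwander, B., Weber, S., Schmidli, H., & O'Hagan, A. (2020). Predictively consistent prior effective sample sizes. *Biometrics*, 76, 578–587.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

Qian, Y., Du, Y., Zhang, J., Yi, Y., Heagerty, P. J., & Ye, T. (2026). Robust and data-adaptive integration of nonconcurrent data in platform trials via Gaussian processes. arXiv:2605.14222.

## Appendix A. Reduction to Finite Dimensions

Assume A1 and A2. Fix finitely many linear functionals of $\mu_{\mathrm e}$, including the entries of $F$. Let $\xi\in\mathbb R^N$ be an orthonormal basis, under the prior, for their centred span. Then $\xi\sim\mathcal N(0,I)$, and each functional is affine in $\xi$. We also write $L(\xi)$ for the likelihood in these coordinates. Properties A3 and (3) are preserved.

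By A1, the Gaussian vector $\hat\xi=\mathbb E(\xi\mid\mu_{\mathrm o})$ has covariance $R\preceq\rho^2I$. The residual $\xi-\hat\xi$ is $\mathcal N(0,I-R)$ and independent of $\mu_{\mathrm o}$. Using auxiliary randomness independent of everything else, split it as $\zeta_1+\sigma\zeta_2$, where $\zeta_1\sim\mathcal N(0,\rho^2I-R)$ and $\zeta_2\sim\mathcal N(0,I)$ are independent of each other and of $\mu_{\mathrm o}$.

Put $\eta=(\hat\xi+\zeta_1)/\rho$. Then $\eta\sim\mathcal N(0,I)$ and $\xi=\rho\eta+\sigma\zeta_2$, with $\zeta_2$ independent of $(\eta,\mu_{\mathrm o})$. Hence

$$
\mathcal D_{\mathrm e}\;-\;\xi\;-\;\eta\;-\;\mu_{\mathrm o}\;-\;\mathcal D_{\mathrm o}\tag{4}
$$

is a Markov chain, in which $\eta\mid\xi\sim\mathcal N(\rho\xi,\sigma^2I)$ and $\xi\mid\eta\sim\mathcal N(\rho\eta,\sigma^2I)$. Under Causal-ICM, $R=\rho^2I$, so $\eta$ is a function of $\mu_{\mathrm o}$.

## Appendix B. Proofs

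### B.1 Proof of Theorem 3.1

**Step 1. Couple the nuisance parameters.** After an affine change of variables, write $\theta=(\psi,z)$. Since $U$ is convex and $e^{-U}$ is integrable, $U$ grows at least linearly. Thus $\bar U$ is finite, and it is convex by (P1). The conditional law $\nu_s$ of $z$ has density $\exp\{\bar U(s)-U(s,z)\}$, with finite entropy and moments.

For any $Z$ with finite entropy and second moment, nonnegativity of its Kullback–Leibler divergence from $\nu_s$ gives

$$
\bar U(s)\le\mathbb E\,U(s,Z)-h(Z),
$$

with equality if $Z\sim\nu_s$.

Couple $Z_0\sim\nu_s$ and $Z_1\sim\nu_{s'}$ as in (P2). Put $\theta_0=(s,Z_0)$, $\theta_1=(s',Z_1)$ and $\theta_\lambda=(1-\lambda)\theta_0+\lambda\theta_1$. Use the equality at the endpoints, and the inequality and (P2) in between, to obtain

$$
(1-\lambda)\bar U(s)+\lambda\bar U(s')-\bar U\{(1-\lambda)s+\lambda s'\}\ \ge\ \mathbb E\big[(1-\lambda)U(\theta_0)+\lambda U(\theta_1)-U(\theta_\lambda)\big].
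$$

The integrand is nonnegative. Divide by $\lambda$ and let $\lambda\downarrow0$. Fatou's lemma yields

$$
\mathbb E\,B_U(\theta_1,\theta_0)\le B_{\bar U}(s',s).\tag{5}
$$

If there is no nuisance parameter, (5) is trivial. Joint convexity of the Kullback–Leibler divergence, with (2) and (5), now gives

$$
\mathrm{KL}(P_s\|P_{s'})\le\mathbb E\,\mathrm{KL}(Q_{\theta_0}\|Q_{\theta_1})\le tB_{\bar U}(s',s).
$$

This proves (a).

**Step 2. Bound the Fisher information.** Let $j=1$, let $p=e^{-\bar U}$, and write $\bar U'$ for the right derivative. By (a), the laws $P_s$ are mutually absolutely continuous. Put $g_s=(dP_s/dP_0)^{1/2}$. For $s<s'$,

$$
\|g_{s'}-g_s\|_{L^2(P_0)}^2\le\mathrm{KL}(P_s\|P_{s'})\le t(s'-s)\{\bar U'(s')-\bar U'(s)\}.
$$

Summing over disjoint intervals and applying Cauchy–Schwarz shows that $s\mapsto g_s$ is locally absolutely continuous in $L^2(P_0)$. It therefore has a derivative $\dot g_s$ almost everywhere, and $\langle g_s,\dot g_s\rangle=0$ because $\|g_s\|=1$. We use the version $g_s(y)=g_0(y)+\int_0^s\dot g_r(y)\,dr$, which is locally absolutely continuous in $s$ for almost every $y$.

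For $\delta>0$,

$$
\mathrm{KL}(P_s\|P_{s+\delta})=\int\Big\{g_s^2\log\frac{g_s^2}{g_{s+\delta}^2}-g_s^2+g_{s+\delta}^2\Big\}\,dP_0 .
$$

The integrand is nonnegative. Divided by $\delta^2$, it tends to $2\dot g_s^2$ for almost every $(s,y)$. Also $B_{\bar U}(s+\delta,s)/\delta^2\to\bar U''(s)/2$ for almost every $s$. By Fatou's lemma and (a),

$$
4\|\dot g_s\|^2\le t\,\bar U''(s)\quad\text{for almost every }s.\tag{6}
$$

**Step 3. Bound a weighted score.** Let $\omega\ge0$ be bounded and locally Lipschitz, with

$$
J_\omega=\int\frac{\{(\omega p)'\}^2}{p}=\int(\omega'-\omega\bar U')^2p<\infty .
$$

Since $\bar U'$ is nondecreasing, integration by parts over an interval $(l,u]$ gives

$$
\int_l^u\omega^2p\,\bar U''\le\int_{(l,u]}\omega^2p\,d\bar U'=\big[\omega^2p\,\bar U'\big]_l^u+\int_l^u\{\omega^2(\bar U')^2-2\omega\omega'\bar U'\}\,p .
$$

The last integral is at most $J_\omega$. The function $p\bar U'=-p'$ is integrable, because $p$ is bounded and unimodal. The boundary term therefore vanishes along suitable sequences $l\to-\infty$ and $u\to\infty$, so $\int\omega^2p\,\bar U''\le J_\omega$.

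The posterior density is $q(s)\propto p(s)g_s(\mathcal D')^2$. Define

$$
\Lambda=\frac{(\omega q)'}{q}(\psi)=\frac{(\omega p)'}{p}(\psi)+2\omega(\psi)\frac{\dot g_\psi(\mathcal D')}{g_\psi(\mathcal D')}.
$$

The second term has mean zero given $\psi$. By (6),

$$
\mathbb E\Lambda^2\le J_\omega+t\int\omega^2p\,\bar U''\le(1+t)J_\omega.\tag{7}
$$

Let $m=\mathbb E(\psi\mid\mathcal D')$. Almost surely, $(s-m)\omega(s)q(s)$ is integrable and has an integrable derivative, so that derivative integrates to zero. Thus

$$
\mathbb E[\omega(\psi)\mid\mathcal D']=-\mathbb E[(\psi-m)\Lambda\mid\mathcal D'].\tag{8}
$$

Take $\omega=1$. Then $\mathbb E(\Lambda^2\mid\mathcal D')=J(\psi\mid\mathcal D')$, so (7) is the second inequality in (b), which is trivial if $J(\psi)=\infty$. The first inequality is $J\ge1/\operatorname{Var}$.

**Step 4. Choose the weight.** Let $G$ be the event in (c), and suppose $b=P(G)>0$. Let $\Psi$ be the distribution function of $\psi$, and put $\delta=b/3$. Define

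$$
\chi(u)=\min\{1,\ u/\delta,\ (1-u)/\delta\},\qquad\omega(s)=\|p\|_\infty\,\chi\{\Psi(s)\}/p(s).
$$

This weight is bounded, since log-concavity makes $\Psi/p$ nondecreasing and $(1-\Psi)/p$ nonincreasing. By (P1),

$$
J_\omega=\|p\|_\infty^2\int_0^1(\chi')^2\le\frac2{\delta\operatorname{Var}\psi}.
$$

Moreover $\omega\ge\chi\circ\Psi$ and $\int_0^1(1-\chi)=\delta$, so $\mathbb E[\omega(\psi)1_G]\ge b-\delta$. Combining (8), Cauchy–Schwarz and (7),

$$
(b-\delta)^2\le\mathbb E[\operatorname{Var}(\psi\mid\mathcal D')1_G]\ \mathbb E\Lambda^2\le\frac{b\,\varepsilon^2\operatorname{Var}\psi}{1+t}\cdot\frac{2(1+t)}{\delta\operatorname{Var}\psi}=6\varepsilon^2 .
$$

Hence $b\le\frac32\sqrt6\,\varepsilon<4\varepsilon$. ∎

### B.2 Proof of Theorem 3.2

**Step 1. Verify condition (2).** Apply Appendix A, including the estimands among the chosen functionals. Given $\mathcal D_{\mathrm e}$, the vector $\xi$ has density $e^{-U}$ with $U(x)=-\log L(x)+|x|^2/2$ up to a constant. Thus $B_U(x',x)\ge|x-x'|^2/2$.

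Let $Q_x$ be the law of $\mathcal D_{\mathrm o}$ given $\xi=x$, and put $t=\rho^2/\sigma^2$. By (4) and the data processing inequality,

$$
\mathrm{KL}(Q_x\|Q_{x'})\le\mathrm{KL}\{\mathcal N(\rho x,\sigma^2I)\,\|\,\mathcal N(\rho x',\sigma^2I)\}=\tfrac t2|x-x'|^2\le tB_U(x',x).
$$

Since $1+t=1/(1-\rho^2)$, Theorem 3.1 gives (b) and (c).

By Bayes' rule, the left side of (a) equals $\bar U(s)-\bar U(\hat s)+\mathrm{KL}(P_{\hat s}\|P_s)$. As $\hat s$ minimises $\bar U$, we have $B_{\bar U}(s,\hat s)\le\bar U(s)-\bar U(\hat s)$. Theorem 3.1(a) now gives (a).

**Step 2. Bound the variance explained by $j$ coordinates.** Suppose $\xi$ has density proportional to $L(x)\exp(-c|x|^2/2+v^\top x)$, with $c>0$. Let $S=(\xi_1,\dots,\xi_j)$ have density $e^{-\bar U}$, and put $m(s)=\mathbb E(\xi\mid S=s)\in\mathbb R^N$. By A3, $\bar U\in C^2$ and $m\in C^1$.

The potential is $c$-strongly convex, so (5) and Jensen's inequality give

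$$
\tfrac c2|m(s')-m(s)|^2\le B_{\bar U}(s',s).
$$

Letting $s'\to s$ yields $c\,(Dm)^\top Dm\preceq\nabla^2\bar U$, where $Dm$ is the $N\times j$ Jacobian. The first $j$ coordinates of $m(s)$ equal $s$, so $\nabla^2\bar U\succeq cI$. Applying (P3) to each coordinate of $m$ and summing,

$$
\mathbb E|m(S)-\mathbb E\xi|^2\le\mathbb E\operatorname{tr}\{(\nabla^2\bar U)^{-1}(Dm)^\top Dm\}\le j/c.\tag{9}
$$

**Step 3. Integrate over the noise level.** Work conditionally on $\mathcal D_{\mathrm e}$. After discarding redundant estimands and rotating $\xi$, we may replace $(\psi_1,\dots,\psi_j)$ by $S=(\xi_1,\dots,\xi_j)$.

Let $Y_r=\sqrt r\,\xi+Z$, so that $(\xi,Y_t)$ has the law of $(\xi,\eta/\sigma)$. By (4) and the chain rule,

$$
I(S;\mathcal D_{\mathrm o})\le I(S;Y_t)=I(\xi;Y_t)-I(\xi;Y_t\mid S).
$$

Apply (P5) to the law of $\xi$ and to its conditional laws given $S$. Subtracting the two mean squared errors gives

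$$
I(S;Y_t)=\frac12\int_0^t\mathbb E\big|\mathbb E(\xi\mid Y_r,S)-\mathbb E(\xi\mid Y_r)\big|^2dr .
$$

Given $Y_r$, the law of $\xi$ has the form in Step 2 with $c=1+r$. By (9), the integrand is at most $j/(1+r)$. Therefore $I(S;\mathcal D_{\mathrm o})\le\frac j2\log(1+t)$, which is (d). ∎

### B.3 Proof of Theorem 3.3

Any event determined by $\mu_{\mathrm e}$ can be approximated, in probability given $\mathcal E$, by events determined by finitely many of its values. Since $C_\rho$ is continuous, we may take $H=\{\xi\in E\}$, with $\xi$ as in Appendix A. We may also assume $a,b\in(0,1)$. All probabilities below are conditional on $\mathcal E$.

The pair $(\xi,\eta)$ has density proportional to $L(x)\tilde L(y)$ times its prior density. Here $\tilde L=1$ if $\mathcal E=\mathcal D_{\mathrm e}$. Otherwise $\tilde L(y)$ is the prior expectation of the observational likelihood given $\eta=y$. The relevant values of $\mu_{\mathrm o}$ are an affine function of $\eta$ plus independent Gaussian noise, so $\tilde L$ is log-concave by (P1).

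Put $f(y)=P(H\mid\eta=y)\in(0,1)$. By (4) and the definition of an observational variable,

$$
P(H\cap G)=\mathbb E[f(\eta)1_G].
$$

**Step 1. Bound the gradient on the probit scale.** Without data, the bound in this step is due to Bakry and Ledoux (1996). Given $\eta=y$, the density of $\xi$ is proportional to $L(x)\exp\{-|x-\rho y|^2/(2\sigma^2)\}$. Hence, for a unit vector $u$,

$$
u^\top\nabla f(y)=\frac\rho{\sigma^2}\operatorname{Cov}(1_H,u^\top\xi\mid\eta=y).
$$

By (P4), $u^\top\xi$ has the conditional law of $T(Z)$, with $T$ nondecreasing and $\sigma$-Lipschitz. Let $z_0=-\Phi^{-1}\{f(y)\}$. Among events of probability $f(y)$, an upper tail maximises the covariance, so

$$
\operatorname{Cov}(1_H,u^\top\xi\mid\eta=y)\le\operatorname{Cov}\{1_{Z>z_0},T(Z)\}\le\operatorname{Cov}(1_{Z>z_0},\sigma Z)=\sigma\varphi(z_0).
$$

The second inequality holds because $\sigma z-T(z)$ is nondecreasing. It follows that $\Phi^{-1}\circ f$ is $(\rho/\sigma)$-Lipschitz.

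**Step 2. Describe the law of $f(\eta)$.** The density of $\eta$ is proportional to the standard normal density times $\tilde L(y)\,\mathbb E L(\rho y+\sigma\zeta)$, where $\zeta\sim\mathcal N(0,I)$. This factor is log-concave by (P1). By (P4) and Step 1, $f(\eta)$ has the law of $\Phi\{q(Z)\}$, where $q$ is nondecreasing and $(\rho/\sigma)$-Lipschitz.

**Step 3. Compare with a half-space.** Put $\ell(z)=\{\Phi^{-1}(a)+\rho z\}/\sigma$. Both $\Phi\{\ell(Z)\}$ and $\Phi\{q(Z)\}$ have mean $a$. Since $\ell-q$ is nondecreasing, $\Phi\circ\ell-\Phi\circ q$ changes sign at most once, from negative to positive. Its Gaussian integral over every upper tail is therefore nonnegative.

With $z_b=-\Phi^{-1}(b)$, we obtain

$$
\mathbb E[f(\eta)1_G]\le\int_{z_b}^\infty\Phi\{q(z)\}\varphi(z)\,dz\le\int_{z_b}^\infty\Phi\{\ell(z)\}\varphi(z)\,dz=C_\rho(a,b).
$$

The first inequality again uses that an upper tail maximises the expectation among events of probability $b$. Applying the bound to $H^c$ gives $P(H\cap G)\ge b-C_\rho(1-a,b)=C_{-\rho}(a,b)$. ∎

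### B.4 Proof of Corollary 3.4

Work conditionally on $\mathcal E$, and put $T=\mathbb E(\psi\mid\mathcal D')$. Hoeffding's identity states that

$$
\operatorname{Cov}(\psi,T)=\iint\{P(\psi\le s,T\le u)-P(\psi\le s)P(T\le u)\}\,ds\,du .
$$

By Theorem 3.3, this is at most the covariance of a pair with the same marginals and copula $C_\rho$. Square-integrable functions of jointly normal variables with correlation $\rho$ have correlation at most $\rho$ (Gebelein, 1941). Hence

$$
\operatorname{Var}T=\operatorname{Cov}(\psi,T)\le\rho\operatorname{sd}(\psi)\operatorname{sd}(T),
$$

so $\operatorname{Var}T\le\rho^2\operatorname{Var}\psi$. The law of total variance gives (a).

For (b), take $G=\{P(H\mid\mathcal D')\le\alpha\}$. Then $C_{-\rho}(a,b)\le P(H\cap G)\le\alpha b$. ∎

### B.5 Proof of Theorem 3.5

We may assume $\kappa<\infty$. Work in the coordinates of Appendix A, with $\psi$ affine in $\xi$. Put

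$$
\bar w_r=\frac1{\mathbb E(1/w_r\mid\mathcal D_{\mathrm e})},\qquad\bar M=\sum_r\bar w_ra_ra_r^\top .
$$

**Step 1. Bound the trial-only covariance from above.** For any positive weights and any vector $u$, the Woodbury identity gives

$$
u^\top\Big(I+\sum_rw_ra_ra_r^\top\Big)^{-1}u=\min_c\Big\{\Big|u-\sum_rc_ra_r\Big|^2+\sum_r\frac{c_r^2}{w_r}\Big\}.
$$

By (P3), $\operatorname{Var}(u^\top\xi\mid\mathcal D_{\mathrm e})$ is at most the trial-only expectation of this quantity. The expectation of a minimum is at most the minimum of the expectations, so

$$
\operatorname{Cov}(\xi\mid\mathcal D_{\mathrm e})\preceq(I+\bar M)^{-1}.
$$

**Step 2. Bound the fused covariance from below.** By (4), the density of $\xi$ given $(\eta,\mathcal D)$ is proportional to $L(x)\exp\{-|x-\rho\eta|^2/(2\sigma^2)\}$. Integration by parts, which is justified by A3, shows that its Fisher information matrix is

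$$
\sigma^{-2}I+\sum_r\mathbb E(w_r\mid\eta,\mathcal D)\,a_ra_r^\top .
$$

By the Cramér–Rao inequality, the conditional covariance dominates the inverse of this matrix. The law of total covariance and convexity of matrix inversion then give

$$
\operatorname{Cov}(\xi\mid\mathcal D)\succeq\Big\{\sigma^{-2}I+\sum_r\mathbb E(w_r\mid\mathcal D)a_ra_r^\top\Big\}^{-1}\succeq(\sigma^{-2}I+\kappa\bar M)^{-1}\succeq\min(\sigma^2,1/\kappa)\,(I+\bar M)^{-1}.
$$

Together with Step 1, this proves the floor. In logistic regression $w_i=\pi_i(1-\pi_i)\le\frac14$, so $\kappa\le\kappa_{\mathrm e}$. ∎

### B.6 Proof of Proposition 3.6

Let $K$ be the Gram matrix, and put $L_c(m)=\mathbb E\,L(m+\sqrt c\,K^{1/2}Z)$ with $Z\sim\mathcal N(0,I)$. As $c\downarrow0$, $L_c\to L$ pointwise. Pointwise limits of log-concave functions are log-concave, so some $L_c$ is not log-concave. This function is smooth and positive, so $\nabla^2\log L_c$ has a positive eigenvalue at some $m$.

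Take $m$ as the prior mean of $F$, and write $F=m+\sqrt c\,K^{1/2}\xi$. Differentiating the Gaussian integral shows that the Hessian at zero of $x\mapsto\log L_c(m+\sqrt c\,K^{1/2}x)$ equals $\operatorname{Cov}(\xi\mid\mathcal D_{\mathrm e})-I$. There is therefore a unit vector $u$ such that $\psi=u^\top\xi$ has trial-only variance $v>1$.

Under Causal-ICM, $\mu_{\mathrm o}$ determines $u^\top\eta=\rho\psi+\sigma Z'$, where $Z'$ is standard normal and independent of $(\psi,\mathcal D_{\mathrm e})$. The best affine predictor of $\psi$ from this variable has mean squared error

$$
\frac{\sigma^2v}{\rho^2v+\sigma^2}<\sigma^2v ,
$$

because $\rho^2v+\sigma^2>1$. The expected posterior variance is no larger than this error. ∎
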